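# An Attention Level Sufficient for Every One-Dimensional Landscape of Wells in a Non-Hermitian Model of Conscious Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Lubashevskiy and Lubashevsky, conscious access corresponds to a bound state of $(A+ic)\Delta+(A-ic)V$ with positive growth rate. Here $A$ is attention, $c$ measures broadcasting, and $-V$ is the sensory landscape. We ask whether one level of attention secures such a state for all landscapes at once. For nonzero, bounded, integrable $V\ge0$ on the line, we prove that $A\ge10c$ suffices, whatever the number, depths and shapes of the wells. The constant cannot be lowered to $\sqrt3$, its exact value for a single Pöschl–Teller well. Two such wells can mask each other, and a suitable pair loses and regains access any prescribed number of times as it is deepened. The optimal constant is not determined. The main tool is a lower bound on eigenvalue sums of Schrödinger operators with bounded integrable complex potentials, valid in every dimension. On the line it also yields an eigenvalue of $-\Delta-q$ for every nonzero $q$ in this class with $|\operatorname{Im}q|\le\frac1{10}\operatorname{Re}q$.

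*Keywords:* Global neuronal workspace; Complex potentials; Bound states; Masking; Numerical range

## 1. Introduction

The Global Neuronal Workspace theory [1] explains conscious access by the ignition of a large neuronal network. It distinguishes three outcomes of stimulation [2]:

- *subliminal*, when the stimulus is too weak for any amount of attention to help;
- *preconscious*, when it is strong enough but unattended;
- *conscious*, when it is strong enough and attended.

Lubashevskiy and Lubashevsky [3] obtained this classification from a non-Hermitian Schrödinger-type equation with one exactly solvable well. The stability boundary in their phase diagram reaches zero depth at $c/A=1/\sqrt3$, so for $A\ge\sqrt3\,c$ their well gains access however shallow it is. This suggests a question. *Is there a level of attention at which every landscape of wells gains access?*

In the Hermitian case $c=0$, every well on the line binds, by the variational principle (see [4]). That principle is lost when $c\ne0$. The closest result we know is due to Behrndt, Holzmann, Siegl and Weber [5], who determine when a complex potential binds at weak coupling. Their range of couplings depends on the potential. Other existence results concern semiclassical limits [6] or specially constructed potentials [7]. For general complex potentials, Frank, Laptev, Lieb and Seiringer [8] bound eigenvalue sums from above by those of the Hermitian part, as in Ky Fan's matrix inequality [9]. Our question requires a bound from below.

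We obtain one by writing the deficit in Ky Fan's inequality as the mass of a half-plane under a nonnegative density. Recovering a planar density from the rotated Hermitian parts of a matrix is an idea of Gallay and Serre [10], and Heinävaara [11] constructs a related measure through logarithms of determinants. The density used here differs from theirs in that it compares the Hermitian parts with the complex eigenvalues. Combined with a monotonicity lemma of Hundertmark, Lieb and Thomas [12], it answers the question affirmatively on the line.

## 2. Model Description

### 2.1. General structure

In dimensionless form, the normalized cloud function $\Psi\in L^2(\mathbb R^N)$ of [3] obeys

$$
\partial_t\Psi=F\Psi-\langle\Psi,F\Psi\rangle\Psi,\qquad F=(A+ic)\Delta+(A-ic)V, \tag{1}
$$

with $A,c>0$. We call $V$ *admissible* if $V\in L^1\cap L^\infty$, $V\ge0$ and $V\not\equiv0$. Extending the criterion of [3], we say that $V$ *ignites* if $F$ has an eigenvalue $E$ with $\operatorname{Re}E>0$.

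Up to a phase, $\Psi(t)$ is the normalization of $e^{tF}\Psi(0)$. If $V$ ignites, finitely many eigenvalues share the largest real part. The cloud then approaches their finite-dimensional root space, provided that the spectral projection of $\Psi(0)$ onto it is nonzero.

Write $A+ic=re^{i\theta}$ with $0<\theta<\pi/2$, and put $z=e^{2i\theta}$. Complex conjugation shows that the eigenvalues of $F$ are

$$
E_j=re^{i\theta}\bar\lambda_j,\qquad\text{so that}\qquad \operatorname{Re}E_j=r\operatorname{Re}(e^{-i\theta}\lambda_j), \tag{2}
$$

where $\lambda_j$ are those of $\Delta+zV$. Since $V\ge0$, we have $\operatorname{Im}\lambda_j\ge0$.

More generally, let $H=\Delta+q$ with $q=q_1+iq_2\in L^1\cap L^\infty$ and $q_1,q_2$ real. Outside $(-\infty,0]$, its spectrum consists of isolated eigenvalues $\lambda_j$, which we repeat according to algebraic multiplicity. For real $W\in L^1\cap L^\infty$, set

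$$
S[W]=\operatorname{Tr}(\Delta+W)_+^2,
$$

where $x_+=\max(x,0)$. This quantity is nondecreasing in $W$. Both it and $\operatorname{Tr}(\Delta+W)_+$ are finite by the Lieb–Thirring inequalities [13].

### 2.2. Bound states in a general landscape

We prove three statements.

**Theorem I (Sufficient attention).** *Let $N=1$ and let $V$ be admissible. If $A\ge10c$, then $V$ ignites. Moreover, for all $A,c>0$,*

$$
1-\frac{192c^2}{A^2+9c^2}\ \le\ \frac{\sum_j(\operatorname{Re}E_j)_+^2}{A^2S[V]}\ \le\ 1. \tag{3}
$$

**Theorem II (Masking).** *For every integer $K\ge1$ there are a number $a>\sqrt3$, two Pöschl–Teller wells $V_1,V_2$ on the line, and numbers $0<U_1<\dots<U_{2K}$ such that, whenever $\sqrt3\le A/c\le a$:*

- *each of $UV_1$ and $UV_2$ ignites for every $U>0$;*
- *$U_j(V_1+V_2)$ ignites for odd $j$ and does not ignite for even $j$.*

**Theorem III (Complex potentials).** *For every $N\ge1$, $q\in L^1\cap L^\infty(\mathbb R^N)$ and $\tau>0$,*

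$$
\sum_j(\operatorname{Re}\lambda_j)_+^2\ \ge\ S[q_1]-\frac{S[q_1+\tau q_2]+S[q_1-\tau q_2]}{1+\tau^2}. \tag{4}
$$

*If $N=1$, $q\not\equiv0$ and $|q_2|\le q_1/10$, then the left side is at least $\frac5{101}S[q_1]>0$.*

Let $a_*$ be the infimum of those $a$ for which every admissible landscape on the line ignites whenever $A\ge ac$. Theorems I and II give

$$
\sqrt3<a_*\le10.
$$

No such constant exists for $N\ge2$. There, for fixed $A,c>0$, a compactly supported well has no discrete eigenvalues at sufficiently weak coupling [5, Remark 1.2 and Example 1.4].

## 3. Analytical Results and Discussion

### 3.1. A density on the numerical range

For a matrix $M$, write $\operatorname{Re}M=(M+M^*)/2$. Its numerical range is the set $\{\langle v,Mv\rangle:\|v\|=1\}$. Let

$$
\Pi_\beta=\{\zeta\in\mathbb C:\operatorname{Re}(e^{-i\beta}\zeta)>0\}.
$$

**Lemma 1.** *Let $M$ be a square matrix with eigenvalues $\lambda_j$. There is an integrable function $\varrho\ge0$ on $\mathbb C$, vanishing outside the numerical range of $M$, such that for all real $\beta$*

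$$
\operatorname{Tr}\big(\operatorname{Re}(e^{-i\beta}M)\big)_+^2-\sum_j\big(\operatorname{Re}(e^{-i\beta}\lambda_j)\big)_+^2=\frac1\pi\int_{\Pi_\beta}\varrho . \tag{5}
$$

*Proof.* For $\zeta$ not an eigenvalue, put $B=M-\zeta$ and define

$$
\varrho(\zeta)=\frac1\pi\int_0^\pi\log|\det(B+e^{2i\beta}B^*)|\,d\beta-\log|\det B| .
$$

By Jensen's formula, $\varrho(\zeta)$ is the sum of $\log(1/|w|)$ over the zeros of $\det(B+wB^*)$ in the open unit disc. Hence $\varrho\ge0$.

Suppose $(B+wB^*)v=0$ with $\|v\|=1$. Then $b=\langle v,Bv\rangle$ satisfies $b+w\bar b=0$. If $\zeta$ is outside the numerical range, then $b\ne0$, so $|w|=1$. Thus $\varrho(\zeta)=0$ there.

Let $\xi_j=\xi_j(\beta)$ be the eigenvalues of $\operatorname{Re}(e^{-i\beta}M)$, and let $x_j=\operatorname{Re}(e^{-i\beta}\lambda_j)$. Apply the identity $\log|b|=\pi^{-1}\int_0^\pi\log|2\operatorname{Re}(e^{-i\beta}b)|\,d\beta$ to each factor $\lambda_j-\zeta$ of $\det B$. This gives

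$$
\varrho(\zeta)=\frac1\pi\int_0^\pi h_\beta\big(\operatorname{Re}(e^{-i\beta}\zeta)\big)\,d\beta,\qquad h_\beta(s)=\sum_j\log\frac{|s-\xi_j|}{|s-x_j|}. \tag{6}
$$

Since $\sum\xi_j=\sum x_j$, we have $h_\beta(s)=O(s^{-2})$ at infinity, uniformly in $\beta$. The functions $h_\beta$ are therefore bounded in $L^1(\mathbb R)$. So $\varrho$ is locally integrable, and it is integrable because its support is compact.

We use the Fourier transform $\hat f(k)=\int e^{-ik\cdot x}f(x)\,dx$. The principal value of $1/s$ has transform $-i\pi\operatorname{sgn}k$, so differentiating $h_\beta$ gives

$$
\hat h_\beta(k)=-\frac\pi{|k|}\sum_j\big(e^{-ik\xi_j}-e^{-ikx_j}\big),\qquad k\ne0.
$$

Identify $\mathbb C$ with $\mathbb R^2$ and put $e_\beta=(\cos\beta,\sin\beta)$. For a Schwartz function $\varphi$, formula (6) and Fubini's theorem yield

$$
\int\varrho\varphi=\frac1{2\pi^2}\int_0^\pi\!\!\int_{\mathbb R}\hat h_\beta(k)\,\hat\varphi(-ke_\beta)\,dk\,d\beta .
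$$

Parseval's identity in polar coordinates gives the same expression with $\frac12|k|\hat\varrho(ke_\beta)$ in place of $\hat h_\beta(k)$. Both functions are continuous for $k\neq0$, so

$$
-k^2\hat\varrho(ke_\beta)=2\pi\sum_j\big(e^{-ik\xi_j}-e^{-ikx_j}\big).
$$

The symmetry $(k,\beta)\mapsto(-k,\beta+\pi)$ extends this to all $\beta$.

Let $\varrho_\beta(s)$ be the integral of $\varrho$ along the line $\operatorname{Re}(e^{-i\beta}\zeta)=s$. Its Fourier transform is $\hat\varrho(ke_\beta)$, so $\varrho_\beta''=2\pi\sum_j(\delta_{\xi_j}-\delta_{x_j})$. As $\varrho_\beta$ has compact support,

$$
\varrho_\beta(s)=2\pi\sum_j\big[(\xi_j-s)_+-(x_j-s)_+\big]\quad\text{a.e.} \tag{7}
$$

Integration over $s>0$ proves (5). ∎

The right side of (7) is continuous, hence nonnegative everywhere. At $s=0$ this is Ky Fan's inequality $\sum(x_j)_+\le\sum(\xi_j)_+$. What we gain is that a single nonnegative density accounts for the deficits in all directions.

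### 3.2. Passage to Schrödinger operators

For $H=\Delta+q$ and $|\beta|<\pi/2$, define

$$
\Sigma(\beta)=\sum_j\big(\operatorname{Re}(e^{-i\beta}\lambda_j)\big)_+^2,\qquad D(\beta)=\cos^2\!\beta\;S[q_1+q_2\tan\beta]-\Sigma(\beta).
$$

The first term of $D(\beta)$ equals $\operatorname{Tr}(\operatorname{Re}(e^{-i\beta}H))_+^2$. The inequality $D\ge0$ below is a case of [8, Lemma 1].

**Lemma 2.** *We have $D\ge0$ and $D(0)\le D(\beta)+D(-\beta)$. If $q_2\ge0$, then $D$ is nondecreasing on $(-\pi/2,\pi/2)$.*

*Proof.* For matrices these assertions follow from (5). Indeed, $\Pi_0\subset\Pi_\beta\cup\Pi_{-\beta}$, and the set $\Pi_\beta\cap\{\operatorname{Im}\zeta\ge0\}$ increases with $\beta$. It remains to approximate $H$ by matrices.

Let $T=-\Delta$ and $Q_n=\mathbf 1_{[0,n]}(T)$. On $\operatorname{Ran}Q_n$, put $T_n=\lceil nT\rceil/n$. This operator has finite spectrum, and $T\le T_n\le T+1/n$ there. Write $q=v\sigma v$ with $v=|q|^{1/2}$ and $\sigma=q/|q|$, taking $\sigma=0$ where $q=0$. Choose finite-rank orthogonal projections $P_n\to1$ strongly, and set

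$$
q^{(n)}=Q_nvP_n\sigma P_nvQ_n,\qquad H_n=-T_n+q^{(n)}\quad\text{on }\operatorname{Ran}Q_n.
$$

The images of $\operatorname{Ran}(Q_nvP_n)$ under the eigenprojections of $T_n$ span a finite-dimensional subspace that reduces $H_n$. On its complement $H_n=-T_n\le0$, which contributes to neither term of $D$. If $q_2\ge0$, the numerical range of $H_n$ lies in the closed upper half-plane. Hence the assertions hold for $H_n$.

Fix $E>\|q\|_\infty$. Then $G_n=(E+T_n)^{-1}Q_n$ tends in norm to $G=(E+T)^{-1}$. Since $vG$ is compact and $Q_nvP_n\sigma P_n\to v\sigma$ strongly, also $q^{(n)}G_n\to qG$ in norm. Consequently

$$
(E-H_n)^{-1}Q_n=G_n(1-q^{(n)}G_n)^{-1}\longrightarrow(E-H)^{-1}
$$

in norm. Under norm convergence the spectrum is upper semicontinuous, and isolated eigenvalues of finite multiplicity are stable [14, Ch. IV, §3]. So, locally in $\mathbb C\setminus(-\infty,0]$, the eigenvalues of $H_n$ converge to exactly those of $H$, with multiplicities.

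All these eigenvalues satisfy $\operatorname{Re}\lambda\le\|q\|_\infty$ and $|\operatorname{Im}\lambda|\le\|q\|_\infty$. Those with $\operatorname{Re}(e^{-i\beta}\lambda)\ge\varepsilon>0$ thus lie in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. By Ky Fan's inequality and the min–max principle, the other eigenvalues of $H_n$ contribute at most

$$
\varepsilon\operatorname{Tr}\big(\operatorname{Re}(e^{-i\beta}H_n)\big)_+\le\varepsilon\operatorname{Tr}\big(\cos\beta\,\Delta+|q|\big)_+
$$

to the sum of squares. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that these sums converge to $\Sigma(\beta)$.

Finally, $\operatorname{Re}(e^{-i\beta}H_n)/\cos\beta$ has the same form as $H_n$, with $\sigma$ replaced by the bounded real function $\operatorname{Re}(e^{-i\beta}\sigma)/\cos\beta$. The same argument gives convergence of the first term of $D(\beta)$. ∎

### 3.3. Dependence on the landscape depth

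Let $N=1$ and let $V$ be admissible. For $U>0$ put

$$
R(U)=\frac{S[UV]}{U^2}=\operatorname{Tr}(U^{-1}\Delta+V)_+^2,\qquad I(U)=\int_0^UR(u)\,du .
$$

The function $R$ is nondecreasing. It is strictly positive, because every Hermitian well on the line binds.

**Lemma 3.** *We have $UR(U)\le3I(U)$ for all $U>0$, and $S[2V]\le48\,S[V]$.*

*Proof.* Let $L_\kappa$ be the nonnegative trace-class operator with kernel $\sqrt{V(x)}\,e^{-\kappa|x-y|}\sqrt{V(y)}$. By [12, Lemma 4], the sum of its $n$ largest eigenvalues is nonincreasing in $\kappa$ for each $n$. For $s>0$, subtract $ns$ and take the supremum over $n\ge0$. It follows that $\operatorname{Tr}(L_\kappa-s)_+$ is nonincreasing in $\kappa$.

Let $\nu(\kappa,u)$ count the eigenvalues of $\Delta+uV$ above $\kappa^2$. By the Birman–Schwinger principle, it also counts those of $L_\kappa$ above $2\kappa/u$. Therefore

$$
\begin{aligned}
I(U)&=\int_0^\infty4\kappa^3\int_0^U\nu(\kappa,u)\frac{du}{u^2}\,d\kappa
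=2\int_0^\infty\kappa^2\operatorname{Tr}\Big(L_\kappa-\frac{2\kappa}U\Big)_+d\kappa\\
&=2U^3\int_0^\infty k^2\operatorname{Tr}(L_{Uk}-2k)_+\,dk .
\end{aligned}
$$

Thus $I(U)/U^3$ is nonincreasing. For $h>0$ we get

$$
hR(U)\le I(U+h)-I(U)\le\big[(1+h/U)^3-1\big]I(U),
$$

and $h\to0$ gives the first assertion. The second follows from

$$
S[2V]=4R(2)\le6I(2)\le48I(1)\le48R(1).\qquad∎
$$

*Proof of Theorem III.* Take $\tan\beta=\tau$ in $D(0)\le D(\beta)+D(-\beta)$ and use $\Sigma(\pm\beta)\ge0$. This is (4). Under the additional hypotheses, $q_1$ is admissible and $q_1\pm10q_2\le2q_1$. With $\tau=10$, Lemma 3 bounds the subtracted term in (4) by $\frac{96}{101}S[q_1]$. ∎

### 3.4. Ignition at high attention

*Proof of Theorem I.* Take $q=zV$, so that $D$ is nondecreasing. For $\theta\le\beta<\pi/2$, put $U=\cos2\theta+\sin2\theta\tan\beta$. Then $U$ increases from $1$ to $\infty$, and

$$
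D(\beta)+\Sigma(\beta)=\cos^2\!\beta\;S[UV],\qquad\cos^2\!\beta=\frac{\sin^22\theta}{|U-z|^2}. \tag{8}
$$

By (2), the quotient in (3) equals $1-D(\theta)/(\cos^2\theta\,S[V])$. Choose $\beta$ so that $U=2$. Lemmas 2 and 3 give

$$
0\le D(\theta)\le D(\beta)\le48\cos^2\!\beta\;S[V].
$$

Since

$$
\frac{\cos^2\beta}{\cos^2\theta}=\frac{|1-z|^2}{|2-z|^2}=\frac{4c^2}{A^2+9c^2},
$$

this proves (3).

Now let $A\ge10c$, so that $\gamma:=\cos2\theta\ge99/101$. Suppose that $V$ does not ignite. By (2), every $\lambda_j$ has argument in $[\pi/2+\theta,\pi]$. Each term of $\Sigma(\beta)$ is then nondecreasing on $[\theta,\pi/2)$. Hence $D+\Sigma$ is nondecreasing there, and by (8) so is

$$
\frac{R(U)}{p(U)}\quad\text{for }U\ge1,\qquad\text{where }p(U)=\Big|1-\frac zU\Big|^2=1-\frac{2\gamma}U+\frac1{U^2}.
$$

We also have $R(u)\le R(1)$ for $u\le1$. For $U\ge1$, Lemma 3 therefore gives

$$
UR(U)\le3I(U)\le\frac{3R(U)}{p(U)}\Big(p(1)+\int_1^Up(u)\,du\Big).
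$$

The bracket equals $2-2\gamma+U-1/U-2\gamma\log U$. Dividing by $R(U)>0$ and rearranging, we obtain

$$
\gamma\,(2+3\log U)\le3+U-\frac2U .
$$

Take $U=15/8$. The right side is $457/120<3.8084$. Since $\log(15/8)>0.6286$, the left side exceeds $\frac{99}{101}\cdot3.8858>3.8088$. This contradiction proves ignition. ∎

The order $(c/A)^2$ of the error in (3) is optimal. For a Pöschl–Teller well $UV$ with $U\to0$, there is exactly one discrete eigenvalue if $\theta\le\pi/4$ and none otherwise. It satisfies $\sqrt\lambda=\frac12zU\int V+O(U^2)$ [5, Example 1.4]. For $\theta<\pi/6$ the quotient in (3) thus tends to

$$
\Big(\frac{\cos3\theta}{\cos\theta}\Big)^2=1-8(c/A)^2+O\big((c/A)^4\big).
$$

The same facts show that shallow wells fail to ignite when $\theta>\pi/6$, that is, when $A<\sqrt3\,c$. This agrees with [3].

### 3.5. Mutual masking of two wells

The mechanism is the rotating phase of tunnelling between complex wells, studied for symmetric semiclassical wells in [6]. With unequal wells, it can push both eigenvalues out of the igniting region at once.

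*Proof of Theorem II.* Write $\lambda=\kappa^2$ with $\operatorname{Re}\kappa>0$. By (2), ignition means that some eigenvalue satisfies

$$
0\le\arg\kappa<\frac\pi4+\frac\theta2 . \tag{9}
$$

*Single wells.* For $V=ud^{-2}\cosh^{-2}((x-x_0)/d)$, the function $\cosh^{-\mu}((x-x_0)/d)$ solves the eigenvalue equation with $\kappa=\mu/d$ when $\mu(\mu+1)=uz$, as in [3]. Let $\theta\le\pi/6$. The root $\mu=-\frac12+\sqrt{\frac14+uz}$ lies in the open first quadrant, and

$$
\arg\mu=2\theta-\arg(\mu+1)<2\theta\le\frac\pi4+\frac\theta2 .
$$

So every such well ignites when $A\ge\sqrt3\,c$.

*Reduction to point wells.* For $0<\varepsilon\le1$, let

$$
V_1(x)=\frac3{2\varepsilon}\cosh^{-2}\frac x\varepsilon,\qquad V_2(x)=\frac1{2\varepsilon}\cosh^{-2}\frac{x-1}\varepsilon,\qquad V=U(V_1+V_2).
$$

Put $w=2\kappa$ and $k_w(y)=\int_0^{y_+}e^{-ws}ds$. The solution decaying at $+\infty$ is $e^{-\kappa x}f(x)$, where

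$$
f(x)=1-z\int k_w(y-x)V(y)f(y)\,dy .
$$

It is an eigenfunction exactly when $J(w):=wf(-\infty)$ vanishes. Iteration gives

$$
J(w)=w+\sum_{n\ge1}(-z)^n\int_{\mathbb R^n}\prod_{i=1}^nV(x_i)\prod_{i=1}^{n-1}k_w(x_{i+1}-x_i)\,dx .
$$

For $\operatorname{Re}w\ge0$, the kernel $k_w$ is $1$-Lipschitz and vanishes for $y\le0$. The $n$th term is therefore bounded by $(\int(1+|x|)^2V)^n/n!$. For fixed $U$, it follows that $J(w)-w$ is bounded uniformly in $\varepsilon$ and $\theta$, so the zeros of $J$ lie in a fixed disc.

As $\varepsilon\to0$, we have $V\to U(3\delta_0+\delta_1)$ weakly, with every moment bounded. Each term of the series then converges uniformly in $w$. Hence, as $(\varepsilon,\theta)\to(0,\pi/6)$, the function $J$ converges uniformly on $\operatorname{Re}w\ge0$ to

$$
J_0(w)=w-4b+3b^2\,\frac{1-e^{-w}}w,\qquad b=Ue^{i\pi/3}.
$$

*Zeros of the limit.* Let $\Gamma$ be the closed sector $0\le\arg w\le\pi/3$, including its vertex. We have $J_0(0)=b(3b-4)\ne0$. The zeros of $J_0$ are the nonzero solutions of

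$$
\Big(1-\frac wb\Big)\Big(1-\frac w{3b}\Big)=e^{-w}. \tag{10}
$$

On $\Gamma$, the right side has modulus at most $e^{-|w|/2}$. For $|w|\le U/2$, the left side has modulus at least $e^{-8|w|/(3U)}$, since $1-x\ge e^{-2x}$ on $[0,\frac12]$. So for $U>16/3$, every zero in $\Gamma$ has $|w|>U/2$. It then satisfies $|w-b|\,|w-3b|\le3U^2e^{-U/4}$ and lies within $3Ue^{-U/4}$ of $b$ or $3b$.

For large $U$, Rouché's theorem gives exactly one zero in each of the unit discs about $b$ and $3b$. Call them $w_1$ and $w_2$. By (10) they are exponentially close to the centres, and substituting back yields, as $U\to\infty$,

$$
\frac{w_1}b=1-\frac32e^{-b}\big(1+o(1)\big),\qquad\frac{w_2}{3b}=1+\frac12e^{-3b}\big(1+o(1)\big).
$$

Take $U=(2m+1)\pi/\sqrt3$ with $m$ a large integer. Then

$$
e^{-b}=-i(-1)^me^{-U/2},\qquad e^{-3b}=i(-1)^me^{-3U/2}.
$$

Both $\arg w_1-\pi/3$ and $\arg w_2-\pi/3$ thus have the sign of $(-1)^m$. For even $m$, the function $J_0$ has no zero in $\Gamma$. For odd $m$, it has two zeros in the interior of $\Gamma$.

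*Return to smooth wells.* Fix $2K$ consecutive large values of $m$, beginning with an odd one, and let $U_1,\dots,U_{2K}$ be the corresponding depths. Choose $\varepsilon$ and $\pi/6-\theta\ge0$ small enough for all of them. For even $m$, uniform convergence shows that $J$ has no zero in $\Gamma$, which contains the sector (9). For odd $m$, Hurwitz's theorem supplies a zero satisfying (9). ∎

## 4. Conclusion

On a one-dimensional state space, the attention level $A\ge10c$ produces a growing bound state in every admissible landscape. Since $A\le1$ in [3], no such landscape is subliminal when $c\le1/10$. The simulations of [3] use $c=2$ and lie outside this range. In dimensions two and higher, shallow wells remain subliminal for every $c>0$.

The single-well phase diagram does not carry over to all landscapes. At attention levels slightly above $\sqrt3\,c$, two individually accessible stimuli can be inaccessible together, and strengthening both can remove access. In general, therefore, there is no single depth threshold.

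The exact value of $a_*\in(\sqrt3,10]$ remains open. So does the question of whether $A\ge\sqrt3\,c$ suffices for every admissible landscape with a single well.
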